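# No Free Lunch for Quantum Machine Learning, One Test State at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum *No Free Lunch* (NFL) theorem of Poland, Beer, and Osborne bounds the average risk of learning an unknown unitary from input-output pairs. We give a short, self-contained proof, with the exact constant, that uses neither the average gate fidelity formula nor any moment formula for random unitaries. For a fixed test state, symmetry and Pythagoras' theorem determine the average fidelity. Averaging over test states then requires only the mean and variance of a sum of independent variables. The method also covers imperfectly trained, non-unitary hypotheses.

---

A learning algorithm can predict beyond its training data only if it assumes something about its target. The *No Free Lunch* theorems [1] make this precise. The same issue arises in *quantum machine learning* [2], where a device such as a *quantum neural network* (QNN) [3] is trained to imitate an unknown quantum process from examples of its action.

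Poland, Beer, and Osborne [4] established an NFL theorem for this task. Sharma *et al.* [5] extended it to entangled training data, and there are now versions for observable prediction [6] and tensor-network models [7], as well as an information-theoretic reformulation in terms of sample complexity [8].

The proofs of the sharp bound in [4, 5] share a plan. They first express the risk through $|\operatorname{tr}(U^\dagger V)|^2$, where $U$ is the target and $V$ the hypothesis, using the average gate fidelity formula. They next identify the unlearned block of $U^\dagger V$ as a Haar-random unitary, and finally compute the first two moments of its trace. In [4] the fidelity formula is obtained from a fourth-order integral over the unitary group. Shorter derivations are known [9–11], but substituting one of them leaves all three stages in place.

The purpose of this paper is to dispense with these stages. We hold the test state fixed and average over the target first. In this order, the elementary symmetry argument behind the classical theorem carries over, with a sum over an orthonormal basis in place of a sum over unseen inputs.

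***Preliminaries.***—We recall the classical argument (see, e.g., [12]) for invertible functions [4], since it is the model for our proof. Let $f$ be a uniformly random permutation of a finite set $X$. A learner sees $f$ on $n<|X|$ distinct inputs and returns a hypothesis $h$. Its risk $R_f(h)$ is the fraction of inputs on which $h$ and $f$ differ.

Fix an unseen input $x$, and let $x'$ be any of the $m=|X|-n$ unseen inputs. Exchanging the values of $f$ at $x$ and $x'$ changes neither the distribution of $f$ nor the training data, so
$$
\mathbb P[h(x)=f(x)]=\mathbb P[h(x)=f(x')].
$$
The $m$ events on the right are disjoint, so each has probability at most $1/m$. On average, therefore, $h$ is correct on at most one unseen input, and
$$
\boxed{\ \mathbb E_f[R_f(h)]\ge 1-\frac{n+1}{|X|}.\ }\tag{1}
$$

***The quantum NFL theorem.***—The target is now a Haar-random unitary $U$ between two $d$-dimensional Hilbert spaces, both of which we identify with $\mathbb C^d$. The *training set* is
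$$
S=\{(\phi_j,U\phi_j)\mid j=1,\dots,n\}.
$$
The input states $\phi_j$ are drawn independently of $U$, uniformly or from any other distribution. They need not be orthogonal or linearly independent.

A *learner* is a measurable rule that assigns to $S$, and possibly to an independent random seed, a unitary *hypothesis* $V$ with $V\phi_j=U\phi_j$ for all $j$. It may know the training vectors exactly, so it can simulate any measurement on copies of them.

The *quantum risk* is the squared trace distance between the true and predicted outputs, averaged over a uniformly random unit vector $\psi$. The squared trace distance between pure states $u$ and $v$ is $1-|\langle u,v\rangle|^2$, so
$$
R_U(V)=1-\int d\psi\,|\langle U\psi,V\psi\rangle|^2 .\tag{2}
$$
The theorem of [4] states that every learner obeys
$$
\boxed{\ \mathbb E_U\big[\mathbb E_S[R_U(V)]\big]\ \ge\ 1-\frac{n^2+d+1}{d(d+1)}.\ }\tag{3}
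$$

***Proof of the quantum NFL theorem.***—The right side of (3) is negative for $n\ge d$, so assume $n<d$. It suffices to prove the bound for fixed training inputs and a fixed seed. Let $\mathcal H_S$ be the span of the inputs and $r\le n$ its dimension. Let $e_1,\dots,e_m$ be an orthonormal basis of $\mathcal H_S^\perp$, where $m=d-r\ge1$. For any $x\in\mathbb C^d$, not necessarily normalised, put
$$
F(x)=\mathbb E_U|\langle Ux,Vx\rangle|^2 .
$$

First fix $x$, and write $x=a+b$ with $a\in\mathcal H_S$ and $b\in\mathcal H_S^\perp$. The unitary $U^\dagger V$ fixes $\mathcal H_S$ pointwise, so $U^\dagger Vx=a+c$, where $c=U^\dagger Vb$ lies in $\mathcal H_S^\perp$ and has length $\|b\|$.

Given any $b'\in\mathcal H_S^\perp$ of length $\|b\|$, choose a unitary $G$ that fixes $\mathcal H_S$ pointwise and sends $b$ to $b'$. The substitution $U\mapsto UG$ preserves Haar measure. It also leaves $S$, and hence $V$, unchanged. Therefore
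$$
F(x)=\mathbb E_U|\langle U(a+b'),Vx\rangle|^2=\mathbb E_U\big|\,\|a\|^2+\langle b',c\rangle\big|^2 .\tag{4}
$$
Average (4) over the $2m$ choices $b'=\pm\|b\|e_k$. The signs cancel the cross terms, and Pythagoras' theorem gives $\sum_k|\langle e_k,c\rangle|^2=\|b\|^2$ for every $U$. Thus
$$
F(x)=\|a\|^4+\frac{\|b\|^4}{m}.\tag{5}
$$

Now draw $x$ from the Gaussian density $\pi^{-d}e^{-\|x\|^2}$. In any orthonormal basis, the squared moduli of its coordinates are independent exponential variables with mean $1$ and variance $1$. A sum of $k$ of them therefore has second moment $k^2+k$. This applies to $\|a\|^2$, $\|b\|^2$, and $\|x\|^2$, with $k=r$, $m$, and $d$ respectively.

The density is radial, so $\psi=x/\|x\|$ is uniform and independent of $\|x\|$. Since $F(x)=\|x\|^4F(\psi)$, taking the expectation of (5) gives
$$
d(d+1)\int d\psi\,F(\psi)=r(r+1)+\frac{m(m+1)}{m}=r^2+d+1.\tag{6}
$$
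The average risk is $1-\int d\psi\,F(\psi)$, and $r\le n$. This proves (3). $\square$

***Case study: single test states and quantum neural networks.***—Equation (6) is an identity. Every learner therefore attains (3) when the $n<d$ training inputs are linearly independent, as uniformly random inputs almost surely are.

Equation (5) also shows where the errors occur. A test state with weight $p$ on the training span is reproduced with average fidelity
$$
p^2+\frac{(1-p)^2}{d-r}.\tag{7}
$$
If the training and test states come from one orthonormal basis, then $p$ is $0$ or $1$, and averaging (7) returns the classical success probability $(r+1)/d$ from (1). Superpositions account for the difference between the two theorems. For one qubit and one training pair, the fidelity is $1$ on the training state and on the state orthogonal to it. It is only $1/2$ on their equal superpositions, and its average over all states is $2/3$.

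The QNNs used to illustrate the bound in [4] are quantum channels, which need not be unitary or fit the data exactly. Suppose, then, that the learner returns an arbitrary channel $\mathcal E$, and define its risk as the average infidelity
$$
R_U(\mathcal E)=1-\int d\psi\,\big\langle U\psi,\mathcal E(\psi\psi^\dagger)\,U\psi\big\rangle ,
$$
which agrees with (2) for unitary hypotheses. The same two averages give
$$
\boxed{\ \mathbb E_U\big[\mathbb E_S[R_U(\mathcal E)]\big]\ \ge\ 1-\frac{n^2+d+1}{d(d+1)},\ }\tag{8}
$$
with no assumption on the quality of the training. The calculation is in the supplementary material. The case $n=0$ appears in [13].

***Conclusions.***—We have derived the quantum NFL theorem from the fact that a learner cannot distinguish $U$ from $UG$ when $G$ fixes the training inputs. Haar measure enters only through this substitution. After a finite average the integrand no longer depends on $U$, so there is no integral over the unitary group left to evaluate. The argument also gives the exact average fidelity at each test state, and hence the average risk for any test distribution independent of the target.

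***Acknowledgments.***—The theorem is due to Poland, Beer, and Osborne [4], whose proof also uses the fact that $U^\dagger V$ fixes the training span and preserves its complement. The symmetry step adapts the classical NFL argument [1, 12]. Analysing a test state relative to the span of known inputs is familiar from quantum emulation [14] and quantum unforgeability [15]. Replacing a spherical average by a Gaussian one is a standard device [16], which has also been used for gate fidelities (see [17]).

## Supplementary material

### Channels and entangled training data

Here we prove (8). Nothing in this section is used in the proof of (3).

Keep the notation above, with $n<d$ and with the inputs and seed fixed. Let $P$ and $Q$ be the projections onto $\mathcal H_S$ and $\mathcal H_S^\perp$. Take Kraus operators $K_\ell$ for $\mathcal E$ and put $W_\ell=U^\dagger K_\ell$, so that $\sum_\ell\|W_\ell y\|^2=\|y\|^2$ for every vector $y$. Define
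$$
F(x)=\mathbb E_U\big\langle Ux,\mathcal E(xx^\dagger)\,Ux\big\rangle .
$$
The substitution $U\mapsto UG$ leaves $\mathcal E$ unchanged, so $F(x)=\mathbb E_U\sum_\ell|\langle a+b',W_\ell x\rangle|^2$. Averaging over $b'=\pm\|b\|e_k$ gives
$$
F(x)=\mathbb E_U\sum_\ell\Big(|\langle a,W_\ell x\rangle|^2+\frac{\|b\|^2}{m}\|QW_\ell x\|^2\Big).\tag{9}
$$

If $z$ is a standard complex Gaussian vector in $k$ dimensions and $A$ is a fixed linear map, then
$$
\mathbb E\big[\|z\|^2\|Az\|^2\big]=(k+1)\,\mathbb E\|Az\|^2 .\tag{10}
$$
Indeed, the length and direction of $z$ are independent, and $\mathbb E\|z\|^4=(k+1)\,\mathbb E\|z\|^2$. For $k=0$ both sides vanish.

Fix $U$ and $W=W_\ell$, and average the corresponding summand of (9) over the independent Gaussian vectors $a$ and $b$. Expand $Wx=Wa+Wb$. The cross terms are odd in $b$ and vanish. The four remaining terms satisfy
$$
\begin{aligned}
\mathbb E|\langle a,Wa\rangle|^2&\le(r+1)\,\mathbb E\|PWa\|^2,\\
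\tfrac1m\,\mathbb E\big[\|b\|^2\|QWa\|^2\big]&=\mathbb E\|QWa\|^2,\\
\mathbb E|\langle a,Wb\rangle|^2&=\mathbb E\|PWb\|^2,\\
\tfrac1m\,\mathbb E\big[\|b\|^2\|QWb\|^2\big]&=\big(1+\tfrac1m\big)\,\mathbb E\|QWb\|^2 .
\end{aligned}
$$
The first line follows from Cauchy–Schwarz and (10). The second and third use independence, together with $\mathbb E\|b\|^2=m$ and $\mathbb E[aa^\dagger]=P$. The fourth is (10). The sum of the four terms is thus at most
$$
(r+1)\,\mathbb E\|Wa\|^2+\big(1+\tfrac1m\big)\,\mathbb E\|Wb\|^2 .
$$
Summing over $\ell$ and averaging over $U$ yields
$$
d(d+1)\int d\psi\,F(\psi)\le(r+1)r+(m+1)=r^2+d+1,
$$
which proves (8).

The only property of the learner used here is that its output is unchanged under $U\mapsto UG$ whenever $G$ fixes $\mathcal H_S$ pointwise. Suppose instead that the training pairs are $(\Phi_j,(U\otimes I)\Phi_j)$, where each $\Phi_j$ is entangled with a reference system and has Schmidt rank at most $s$. The same property holds when $\mathcal H_S$ is the span of all their Schmidt vectors in $\mathbb C^d$, which has dimension $r\le ns$. Hence (8) holds with $ns$ in place of $n$, trivially so if $ns\ge d$. This recovers the bound of Sharma *et al.* [5] without assuming a unitary hypothesis or perfect training.
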